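# Which Outcomes Can a Clearinghouse Call Competitive? Multi-unit Assignment under Dichotomous Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-unit assignment with dichotomous preferences, the competitive equilibrium with equal incomes is multi-valued. I determine how much discretion this leaves to the clearinghouse. The sets of equilibrium prices and utilities are always contractible. For a group of agents, however, connectedness is the only restriction up to approximation: every compact connected set of non-negative utility profiles is approximated by the equilibria of a market in which just one object has as many copies as applicants. For agents who each want a single object, I characterize the attainable sets exactly. With $n$ agents, it is NP-hard to approximate the best equilibrium for a given agent, or for the worst-off agent, within a factor $n^{1-\varepsilon}$. Finally, there are markets in which an agent multiplies her utility by $n-O(\log n)$ by hiding one object, although equilibrium prices are unique before and after. No misreport yields a factor above $n$.

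## 1. Introduction

A clearinghouse has to distribute interview slots, committee seats or playing times without using money. Each agent lists the objects she accepts, wants as many of them as possible, and can use at most one copy of each. One option is to give everybody the same artificial income and announce market-clearing prices. Ortega (2020) calls the result a constrained competitive equilibrium (CCE).

Ortega observes that CCE utilities need not be unique. He attributes this to *perfect* objects, which have exactly as many copies as applicants. Their allocation is obvious, but their price is not, and it determines how much their buyers can spend elsewhere. He warns that a competitive mechanism can therefore be "manipulated from the inside": the clearinghouse may pick the equilibrium it likes, and the agents' check that the market clears will reveal nothing.

I ask how far this goes. Fix a group of agents, and call the set of utility profiles that they obtain across all equilibria their *menu*. **Which sets are menus?**

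In Ortega's examples, one price slides along an interval and moves some utility from one type of agent to another. It is tempting to think that one perfect object can do little more. In fact, its price can trace an arbitrarily good approximation of any compact connected set of non-negative utility profiles. For instance, it can set the assignment probabilities of a hundred agents independently of one another, to any desired accuracy. What can never occur is a disconnected menu.

The reason is an income effect. When a cheap object becomes dearer, its buyers have less to spend on expensive objects, whose prices then fall. This effect runs only from cheap objects to expensive ones, which is why the equilibrium set is connected. But it can be amplified and folded along the way, which is why little else can be said about menus. The same amplification lets a single agent manipulate the market.

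### 1.1. Related Literature

The results relate to three lines of work.

1. *Finding one equilibrium.* Vazirani and Yannakakis (2021) compute Hylland–Zeckhauser equilibria for bi-valued utilities by raising prices. Panageas et al. (2026) extend the method to separable concave utilities with two slopes. Lemmas 4 and 5 in the Appendix are a version of this method, and I claim no novelty for finding one CCE. My subject is the set of all of them.

2. *The shape of equilibrium sets.* Devanur et al. (2018) and Jalota et al. (2021) give constrained markets with non-convex equilibrium sets. Disconnected sets occur with capped linear utilities (Garg et al., 2025) and in Hylland–Zeckhauser markets with three utility values (Chen et al., 2022). Selecting an equilibrium of maximum welfare is NP-hard with budget-additive utilities (Bei et al., 2016) and in Hylland–Zeckhauser markets (Chen et al., 2022). These results use richer preferences than dichotomous ones. Here all equilibria have the same total utility, and only its distribution is at stake.

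   Theorem 2 is in the spirit of the universality theorems for exchange economies (Mas-Colell, 1977) and for games (Datta, 2003; Levy, 2016; Vigeral and Viossat, 2016). Those theorems choose preferences or payoffs freely, whereas I choose only a binary matrix and integer capacities. Encoding arithmetic in prices is a standard idea from hardness proofs (Chen and Teng, 2009). So is iterating a tent map to obtain many oscillations from a short formula (see Telgarsky, 2016).

3. *Gains from misreporting.* With unit demand and dichotomous preferences, the competitive solution is group strategy-proof (Bogomolnaia and Moulin, 2004). In linear Fisher markets, a misreport at most doubles an agent's utility (Chen et al., 2012). In exchange economies the gain can be unbounded (Polak, 2016). For the present model, Ortega shows that groups can manipulate the CCE. Section 4 of his arXiv version also asserts that some selection from the CCE is individually strategy-proof. Theorem 4 shows that no such selection exists.

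### 1.2. Summary of Results

Multiplicity can arise without any perfect object (Example 1). Its source is an object that becomes perfect once the agents who have run out of money are disregarded (Lemma 1). This implies that the sets of CCE prices and utilities are contractible (Theorem 1).

For agents who each accept one object, a set is a menu if and only if its coordinatewise reciprocal is a non-empty connected rational polyhedron. For arbitrary agents, the limits of menus are exactly the compact connected sets, and one perfect object suffices to approach each of them (Theorem 2).

Two nearly tight bounds follow from the same construction. Choosing the best CCE for a given agent, or for the worst-off agent, is NP-hard within a factor $n^{1-\varepsilon}$ (Theorem 3). In the worst case, a misreport gains a factor $n-O(\log n)$ under every selection from the CCE (Theorem 4). In both cases $n$ is an upper bound.

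Section 2 presents the model and Section 3 describes the equilibrium set. Sections 4 and 5 study manipulation by the clearinghouse and by one agent. Section 6 concludes. The proofs are in the Appendix.

## 2. Model

A **multi-unit assignment problem (MAP)** has a set $N$ of $n$ agents and a set $M$ of $m$ objects. Agent $i$ accepts the objects in $R_i\subseteq M$. I write $r_{ik}=1$ if $k\in R_i$ and $r_{ik}=0$ otherwise. Object $k$ has an integer capacity $q_k$ with $1\le q_k\le\sum_i r_{ik}$. It is **perfect** if $q_k=\sum_i r_{ik}$. An agent is **single-minded** if $|R_i|=1$.

A bundle for agent $i$ is a vector $Z_i$ with $0\le z_{ik}\le r_{ik}$, and its utility is $u_i=\sum_k z_{ik}$. For $T\subseteq M$, let $Z_i(T)=\sum_{k\in T}z_{ik}$ and $q(T)=\sum_{k\in T}q_k$.

**Definition 1.** A **CCE** is a pair $(Z,p)$ with $p\in\mathbb R^M_+$ such that $\sum_i z_{ik}=q_k$ for every $k$, and each $Z_i$ maximizes $u_i$ among the bundles costing at most 1.

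Markets clear exactly, as in Ortega's existence proof. An affordable bundle is optimal if and only if

$$z_{ik}>0,\ h\in R_i,\ p_h<p_k\ \Longrightarrow\ z_{ih}=1, \tag{1}$$

$$u_i<|R_i|\ \Longrightarrow\ p\cdot Z_i=1. \tag{2}$$

That is, each agent buys the cheapest objects first, until she is satiated or has no money left.

Let $\Pi$ be the set of CCE price vectors and $\Phi$ the set of CCE utility profiles. Prices determine utilities. The **menu** of a group of agents is the projection of $\Phi$ onto their coordinates.

In every CCE we have $p\cdot q\le n$, so agent $i$ can afford $q_k/n$ of each $k\in R_i$. Hence

$$|R_i|/n\le u_i\le |R_i|. \tag{3}$$

A **rational polyhedron** is a finite union of convex polytopes with rational vertices. I write $p\wedge t$ for the vector with coordinates $\min\{p_k,t\}$.

## 3. The Set of Equilibria

**Example 1** (Multiplicity without perfect objects). In Table 1, every object has two applicants and one copy.

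*Table 1: A MAP without perfect objects and a family of CCE prices.*

| | $\alpha_1,\alpha_2,\alpha_3$ | $\beta$ | $\gamma$ |
|---|---|---|---|
| $a$ | 1 | 0 | 0 |
| $b$ | 1 | 1 | 0 |
| $c$ | 0 | 1 | 1 |
| $d$ | 0 | 0 | 1 |
| $q$ | 1 | 1 | 1 |
| $p$ | $2/3$ | $\theta$ | $2-\theta$ |

These are CCE prices for every $\theta\in[2/3,1]$. Agents $a$ and $b$ split the $\alpha$ objects, $c$ buys $\beta$, and $c$ and $d$ spend what they have left on $\gamma$. Agent $d$ obtains $1/(2-\theta)$, which ranges over $[3/4,1]$.

Object $\beta$ behaves like a perfect object because $b$ has no money left when she reaches it. To formalize this, take a set $F$ of objects with prices $p$. The **balance** of agent $i$ after $F$ is

$$b_i=\max\Big\{0,\ 1-\sum_{k\in R_i\cap F}p_k\Big\}.$$

An object $k\notin F$ is **perfect after $F$** if exactly $q_k$ agents with a positive balance accept it. Reading prices from the bottom up, two equilibria can first disagree only at such an object.

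**Lemma 1.** *Let $(Z,p)$ and $(Z',p')$ be CCE with $p\wedge t=p'\wedge t$, and suppose that $p_k=t<p'_k$. Then $k$ is perfect after $\{h:p'_h\le t\}$ at prices $p'$. Moreover, column $k$ is the same binary vector in $Z$ and $Z'$.*

This gives a convenient test for uniqueness.

**Lemma 2.** *Let $(Z,p)$ be a CCE. If $p'\in\Pi$ agrees with $p$ on every object whose column in $Z$ is binary, then $p'=p$.*

An object that is perfect after $F$ can be priced anywhere in an interval. So whenever two equilibria part ways, there are others between them.

**Theorem 1.** *For every MAP, $\Pi$ is a contractible rational polyhedron, and $\Phi$ is compact and contractible.*

In particular, a MAP has either one CCE utility profile or a continuum of them, and every menu is connected.

## 4. Manipulation by the Clearinghouse

The main result is a converse to the last observation.

**Theorem 2.** *Let $r\ge1$.*

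*(a) A set $X\subseteq(0,1]^r$ is the menu of $r$ single-minded agents in some MAP if and only if*

$$Y=\{(1/u_1,\dots,1/u_r):u\in X\}$$

*is a non-empty connected rational polyhedron. The MAP can be chosen to have exactly $\max\{1,\dim Y\}$ perfect objects.*

*(b) A non-empty compact set $X\subseteq\mathbb R^r_+$ is a Hausdorff limit of menus of $r$ agents if and only if it is connected. The approximating MAPs can be chosen to have exactly one perfect object.*

Thus a menu can be a knot or a torus, even though $\Phi$ is contractible. Taking $X=[0,1]^r$ in (b), the price of one object sets $r$ utilities independently, up to an arbitrarily small error.

The proof makes the market evaluate a formula. A **circuit** with $d\ge1$ inputs is a list of functions $x_1,\dots,x_s:[0,1]^d\to[0,1]$. The first $d$ are the coordinates. Each later one is either the minimum of two earlier ones or a rational affine function of earlier ones. Write each affine step with integer coefficients over a common denominator. The **size** of the circuit is $s$ plus the largest absolute value of these integers, denominators included.

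**Lemma 3.** *Let $f_1,\dots,f_r$ be functions in a circuit with $d$ inputs, and let $H$ and $L$ be positive integers. There is a MAP with exactly $d$ perfect objects and with $r$ designated agents, each accepting $L$ objects, such that:*

1. *For some integer $K$, restricting prices to the perfect objects is a bijection from $\Pi$ onto $\{\theta/K:\theta\in[0,1]^d\}$.*
2. *At the prices indexed by $\theta$, designated agent $j$ has utility $L/(1+Hf_j(\theta))$, and every other agent has utility at least 1.*
3. *The MAP can be built in time polynomial in $H$, $L$, $r$ and the size of the circuit. It has at most $CH$ agents, where $C$ is polynomial in $L$, $r$ and the size of the circuit.*

Lemma 3 also shows that it is hard to audit the clearinghouse's choice, or to prescribe the most egalitarian choice.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$. The following problems are NP-hard, even for MAPs with exactly one perfect object:*

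*(a) deciding whether a given agent's utility differs between two CCE;*

*(b) approximating $\max_{u\in\Phi}u_i$ within a factor $n^{1-\varepsilon}$, for a given agent $i$;*

*(c) approximating $\max_{u\in\Phi}\min_i u_i$ within a factor $n^{1-\varepsilon}$.*

By (3), an arbitrary CCE achieves a factor $n$ in both (b) and (c).

## 5. Manipulation by One Agent

One might hope that these difficulties vanish when there is no equilibrium to select. They do not, because an agent's report can play the role of the price of a perfect object. I use only the misreports that Ortega allows, namely declaring acceptable objects unacceptable.

**Theorem 4.** *For every sufficiently large $n$, there is a MAP with $n$ agents and polynomially many objects in which one agent multiplies her utility by at least $n-O(\log n)$ by hiding a single acceptable object. Both the true and the reported MAP have no perfect object and a unique CCE price vector. In no MAP can a misreport multiply an agent's CCE utility by more than $n$.*

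Because the equilibria are unique, the lower bound applies to every selection from the CCE. Asymptotically, the competitive solution is as manipulable as the guarantee (3) permits.

## 6. Conclusion

With dichotomous preferences, any two competitive outcomes are joined by a path of competitive outcomes. Up to approximation, this is all that the equilibrium conditions imply about the menu of a group. These are worst-case results, and they do not say how large menus are in the markets observed in practice. They do show that market clearing alone gives little protection against favouritism or misreporting. This strengthens Ortega's case for the egalitarian solution, which leaves no choice of utilities to the clearinghouse.

## Appendix: Proofs

I use the following restatement of (1) and (2). Given $p$ and a price level $t$, let $A=\{k:p_k=t\}$, and let $b_i$ be the balance after $\{k:p_k<t\}$. A bundle $Z_i$ is optimal if and only if, at every level $t$,

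$$Z_i(A)=\min\{|R_i\cap A|,\ b_i/t\}. \tag{4}$$

Whenever $t=0$ below, all balances equal 1, and $1/0$ is read as $\infty$.

### Proof of Lemma 1

Let $F=\{h:p_h<t\}=\{h:p'_h<t\}$. The two price vectors agree on $F$. Put $A=\{h:p_h=t\}$, $B=\{h:p'_h=t\}$ and $S=A\setminus B$, so that $k\in S$. At prices $p'$, let $b_i$ be the balance after $F$ and $b'_i$ the balance after $F\cup B$. I claim that

$$Z'_i(S)\le\min\{|R_i\cap S|,\ b'_i/t\}\le Z_i(S). \tag{5}$$

At prices $p'$, agent $i$ spends at most $b'_i$ on $S$, and each object of $S$ costs more than $t$. This gives the first inequality. It also gives $Z'_i(S)<b'_i/t$ whenever $b'_i>0$.

The second inequality is trivial if $b'_i=0$. Otherwise $b'_i=b_i-t|R_i\cap B|$, and (4) yields

$$Z_i(S)\ge\min\{|R_i\cap A|,\ b_i/t\}-|R_i\cap A\cap B|\ge\min\{|R_i\cap S|,\ b'_i/t\}.$$

Both ends of (5) sum over $i$ to $q(S)$, so (5) holds with equality for every agent. An agent with $b'_i=0$ therefore receives nothing from $S$ in either CCE. For an agent with $b'_i>0$, the strict inequality above forces the minimum to be $|R_i\cap S|$, so she receives all of $R_i\cap S$ in both. Market clearing for $k$ completes the proof. ∎

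### Proof of Lemma 2

Suppose $p'\ne p$. Among the objects with $p_k\neq p'_k$, choose one minimizing $t=\min\{p_k,p'_k\}$. Then $p\wedge t=p'\wedge t$. By Lemma 1, with the roles exchanged if necessary, column $k$ of $Z$ is binary. This contradicts the hypothesis. ∎

### Proof of Theorem 1

I start with two auxiliary lemmas. Given prices on $F\subseteq M$ and the balances $b_i$ after $F$, define

$$E_{F,t}(T)=\sum_i\min\{|R_i\cap T|,\ b_i/t\}-q(T),\qquad T\subseteq M\setminus F.$$

**Lemma 4.** *The objects in $A\subseteq M\setminus F$ can be fully allocated, with each agent $i$ receiving $\min\{|R_i\cap A|,b_i/t\}$ units, if and only if $E_{F,t}(A)=0$ and $E_{F,t}(T)\ge0$ for all $T\subseteq A$.*

*Proof.* Let $v_i=\min\{|R_i\cap A|,b_i/t\}$. By the max-flow min-cut theorem, such an allocation exists if and only if $\sum_i v_i=q(A)$ and $\sum_i\min\{|R_i\cap T|,v_i\}\ge q(T)$ for all $T\subseteq A$. These are the stated conditions. ∎

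Call $(F,p,t)$, with $p\in[0,t]^F$, a **stage** if $p$ is a CCE price vector of the MAP restricted to the objects in $F$, and $E_{F,t}(T)\ge0$ for all $T\subseteq M\setminus F$.

**Lemma 5.**

*(i) Let $p\in\Pi$ and $F=\{k:p_k<s\}$. If $0\le t\le s$ and $p_k\le t$ on $F$, then $(F,p|_F,t)$ is a stage.*

*(ii) If $(F,p,t)$ is a stage and $E_{F,t}(T)=0$, then adding $T$ to $F$ at price $t$ gives a stage.*

*(iii) Every stage $(F,p,t)$ extends to a vector in $\Pi$ whose prices outside $F$ are at least $t$.*

*Proof.* (i) By (4), the restriction of the CCE to $F$ is a CCE. Agent $i$ buys at most $\min\{|R_i\cap T|,b_i/t\}$ units of any $T\subseteq M\setminus F$, so $E_{F,t}(T)\ge0$.

(ii) Allocate $T$ by Lemma 4 and add this to the allocation of $F$. Conditions (1) and (2) hold on $F\cup T$. For $T'$ disjoint from $F\cup T$, the identity

$$\min\{a+a',\beta\}=\min\{a,\beta\}+\min\{a',\max\{0,\beta-a\}\}$$

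gives $E_{F\cup T,t}(T')=E_{F,t}(T\cup T')-E_{F,t}(T)\ge0$.

(iii) Suppose $F\neq M$. For non-empty $T$, the function $s\mapsto E_{F,s}(T)$ on $[t,\infty)$ is continuous and non-increasing, and it tends to $-q(T)<0$. Raise $s$ until the first of these functions is zero, apply (ii), and repeat. ∎

The empty set is a stage at $t=0$, so $\Pi\neq\emptyset$. Conditions (1) and (2) are closed and $p\cdot q\le n$, so the set of CCE is compact. By (4) and Lemma 4, after multiplying by $t$ at the positive levels, $\Pi$ is described by a Boolean combination of rational linear inequalities. Hence $\Pi$ is a rational polyhedron.

For contractibility I use the Vietoris theorem of Smale (1957), combined with Whitehead's theorem, in the following form. *A continuous surjection between compact triangulable spaces is a homotopy equivalence if all its fibres are contractible polyhedra.*

*Prices.* Let $p_{(j)}$ be the $j$-th smallest coordinate of $p$, with $p_{(0)}=0$. Put $\sigma_j(p)=p\wedge p_{(j)}$ and $X_j=\sigma_j(\Pi)$. Each $X_j$ is a polyhedron, $X_0=\{0\}$ and $X_m=\Pi$. Since $\sigma_j\circ\sigma_{j+1}=\sigma_j$, the map $\sigma_j:X_{j+1}\to X_j$ is a continuous piecewise linear surjection. It suffices to show that its fibres are contractible.

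Fix $x\in X_j$ and let $t=\max_kx_k$. Suppose the fibre over $x$ has more than one point. I show that it contains the segment $[x,y]$ for each of its points $y\ne x$, so that it is star-shaped.

Write $y=\sigma_{j+1}(p')$ with $p'\in\Pi$, and let $s=p'_{(j+1)}>t$. The set $G=\{k:p'_k\le t\}$ has exactly $j$ elements. The vectors $x$ and $y$ agree on $G$, and outside $G$ they equal $t$ and $s$ respectively. Take another point $\sigma_{j+1}(p)\ne y$ of the fibre, with $p\in\Pi$. Then $p\wedge t=p'\wedge t=x$. There are two cases.

1. $\{k:p_k\le t\}\ne G$. This set has at least $j$ elements, so it contains some $k\notin G$. Then $p_k=t<p'_k$, and Lemma 1 shows that $k$ is perfect after $G$.
2. $\{k:p_k\le t\}=G$. Then $p_{(j+1)}>t$ and $p_{(j+1)}\ne s$. Apply Lemma 1 at the level $\min\{s,p_{(j+1)}\}$, exchanging $p$ and $p'$ if necessary. Again some $k\notin G$ is perfect after $G$.

Now let $v\in[t,s]$. By Lemma 5(i), $(G,x|_G,v)$ is a stage. Only $q_k$ agents with a positive balance accept $k$, so $E_{G,v}(\{k\})\le0$, and equality must hold. By Lemma 5(ii) and (iii), some $p''\in\Pi$ equals $x$ on $G$, equals $v$ at $k$, and is at least $v$ elsewhere. Then $\sigma_j(p'')=x$, and $\sigma_{j+1}(p'')$ is the point of $[x,y]$ that equals $v$ outside $G$. This proves the claim, so $\Pi$ is contractible.

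*Utilities.* The map $\Pi\to\Phi$ has a compact semi-algebraic graph. It is therefore continuous, and $\Phi$ is compact and semi-algebraic, hence triangulable.

Let $(Z,p)$ and $(Z',p')$ be CCE with the same utilities. By (1), $Z'_i$ is a cheapest bundle at prices $p'$ among those with its utility. Thus $p'\cdot Z_i\ge p'\cdot Z'_i$. Both sides sum over $i$ to $p'\cdot q$, so equality holds for every $i$, and $(Z,p')$ is a CCE. The fibre is therefore the set of all prices that support the fixed allocation $Z$. By (1) and (2), this is a convex polytope. Smale's theorem shows that $\Phi$ is contractible. ∎

### Proof of Lemma 3

*Step 1: A normal form.* At a polynomial cost in size, we may assume that every function $x_g$ other than an input has one of the forms

$$\text{(A)}\quad x_g=\frac{c+\sum_{h<g}w_h(1-x_h)}{a},\qquad\qquad\text{(B)}\quad x_g=\min\Big\{y,\frac{y+y'}2\Big\}.$$

In (A), the numbers $a\ge1$, $w_h\ge0$ and $c$ are integers. In (B), $y=1-x_h$ and $y'=1-x_{h'}$ for some $h,h'<g$.

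To see this, insert $1-x_h$ after each $x_h$, which is a step of type (A). Every affine step can then be written as (A). A minimum is obtained from

$$\min\{y,y'\}=2\min\{y,(y+y')/2\}-y.$$

We may also assume that each $f_j$ equals $1-x_h$ for some $h$.

Let $s$ be the new length of the circuit, and let the integer $W\ge2$ bound every $a$, $|c|$ and $\sum_hw_h$. Put $t_g=0$ for the inputs and $t_g=W+g$ for the other functions. Let $K=LW(W+s+2)$. For the rest of this proof, I multiply all incomes and prices by $K$.

*Step 2: Blocks.* A **block** consists of $e$ objects, some agents who accept all of them, and an integer $\ell\ge1$. Each agent belongs to one block, and may also accept objects outside it. The capacity of an object in a block is $\ell$ plus the number of agents from other blocks who accept it.

Consider a candidate equilibrium in which the objects of each block have a common price $\pi>0$. Each agent buys her outside objects in full, is left with a *remainder* $\beta$, and takes the share $\min\{1,\beta/(e\pi)\}$ of every object in her own block. By (1) and (2), this is a CCE if, in every block:

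- **(C1)** all remainders are non-negative, and each outside object that its agents accept costs at most $\pi$;
- **(C2)** the shares of its agents add up to $\ell$.

*Step 3: The market.* For each input $g$, create an object $o_g$ outside all blocks. Its capacity is the number of agents who accept it, so it is perfect. Its candidate price is $\theta_g$. The other objects are in the blocks of Table 2, where all functions are evaluated at $\theta$.

*Table 2: The blocks and their candidate prices.*

| Block | $e$ | $\ell$ | Remainders of its agents | $\pi$ |
|---|---|---|---|---|
| Tokens | $2K$ | 1 | $K$ (two agents) | $1$ |
| Guard of input $g$ | $2(K-1)$ | 1 | $K-\theta_g$ (two agents) | $\frac{K-\theta_g}{K-1}$ |
| Step $g$, type (A) | $a$ | 1 | $1$; $\ at_g+c-1$; $\ 1-x_h$ ($w_h$ agents for each $h$) | $t_g+x_g$ |
| Step $g$, type (B) | $1$ | 2 | $t_g-1$; $\ 1+y$; $\ t_g+y'$ | $t_g+x_g$ |
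| Output $j$ | $L$ | 2 | $1$; $\ K-1$; $\ K$ (designated agent $j$); $\ f_j$ ($2KH$ agents) | $\frac{K(1+Hf_j)}{L}$ |

For each step $g$, let $o_g$ be one object of its block. Thus every $o_h$ has candidate price $t_h+x_h$. The remainders are produced by the following acceptable sets, which do not depend on $\theta$.

- The guards of input $g$ accept only $o_g$ outside their block.
- An agent with a constant remainder $B$ accepts $K-B$ tokens as outside objects.
- An agent with remainder $B+(1-x_h)$, where $B\in\{0,1,t_g\}$, accepts $o_h$ and $K-B-t_h-1$ tokens.

By the choice of $K$, these numbers of tokens are non-negative. They are positive for all agents in step and output blocks, except the designated agents.

*Step 4: The candidate is a CCE for every $\theta\in[0,1]^d$.* Every step has $t_g\ge W+2$, so all remainders are non-negative. Every block price is at least 1. An object $o_h$ costs at most $t_h+1$. This is at most $t_g$ for every later step $g$, and it is at most $K/L$. Hence (C1) holds.

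In every block not of type (B), each remainder is at most $e\pi$, and the remainders add up to $\ell e\pi$. This gives (C2).

In a block of type (B), the first two remainders are at most $\pi$. If $y'\ge y$, then $\pi=t_g+y$, so the first two agents share one unit and the third buys a full unit. If $y'<y$, all three remainders are at most $\pi$, and they add up to $2t_g+y+y'=2\pi$. So (C2) holds here too.

Designated agent $j$ obtains $L/(1+Hf_j(\theta))$. The guards and the two agents of the token block obtain $K$. Everybody else obtains at least one token.

*Step 5: There are no other CCE prices.* In each block, the first agent listed receives a share strictly between 0 and 1. So the $d$ input objects are the only perfect objects, and the only objects with binary columns.

Take any CCE, and let $\theta_g$ be the price of the input object $o_g$. Both of its guards buy $o_g$ in full. Each object in their block has capacity 1 and no other applicant, so one of the guards does not buy it in full. By (1), it costs at least $\theta_g$. The two guards therefore spend at least

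$$2\theta_g+2(K-1)\theta_g=2K\theta_g.$$

Their joint income is $2K$, so $\theta\in[0,1]^d$. By Lemma 2, the prices are those of the candidate for $\theta$.

Finally, there are $n_0+2KHr$ agents, where $n_0$ and $K$ are polynomially bounded and do not depend on $H$. The number of objects is polynomially bounded as well. ∎

### Proof of Theorem 2

*(a)* An agent who accepts only object $k$ has $1/u_i=\max\{1,p_k\}$. So $Y$ is the image of $\Pi$ under a continuous rational piecewise linear map, and necessity follows from Theorem 1.

Conversely, let $d=\max\{1,\dim Y\}$. Write $Y$ as a union of rational simplices $\Delta_1,\dots,\Delta_J$ of dimension at most $d$, and pick a vertex $v_j$ of each. Cut $[0,1]^d$ into $2J-1$ equal slabs along the first coordinate, and define a map $\psi$ as follows.

- On slab $2j-1$, take a rational triangulation that has a $d$-simplex disjoint from the boundary of the slab. Send the vertices of this simplex onto the vertices of $\Delta_j$. Send all other vertices to $v_j$, and extend linearly. The image is $\Delta_j$, and the boundary of the slab goes to $v_j$.
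- On slab $2j$, follow a rational polygonal path in $Y$ from $v_j$ to $v_{j+1}$, as a function of the first coordinate. Such a path exists because $Y$ is connected and two rational simplices that meet have a rational point in common.

Then $\psi:[0,1]^d\to Y$ is a continuous rational piecewise linear surjection. Choose an integer $H\ge1$ with $Y\subseteq[1,1+H]^r$, and put $f_i=(\psi_i-1)/H$.

A continuous piecewise linear function on a cube is a maximum of minima of its affine pieces (Ovchinnikov, 2002). Apply one increasing rational affine map to all the pieces of $f_i$, so that they take values in $[0,1]$ on the cube. Evaluate the formula using $\max\{y,y'\}=y+y'-\min\{y,y'\}$, and then undo the affine map. This puts all the $f_i$ in a circuit. Lemma 3 with $L=1$ gives a MAP with menu $X$.

*(b)* Menus are compact and connected by Theorem 1, and a Hausdorff limit of such sets is connected.

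Conversely, let $X$ be compact and connected. After an arbitrarily small translation, $X\subset(0,L)^r$ for some integer $L$. For small $\delta>0$, the open $\delta$-neighbourhood $U$ of $X$ is a connected subset of $(0,L)^r$.

The map $\iota(u)=(L/u_1,\dots,L/u_r)$ is a homeomorphism from $(0,L)^r$ onto $(1,\infty)^r$. So $\iota(U)$ is open and connected. It therefore contains a rational polygonal path $\psi:[0,1]\to\iota(U)$ such that $\iota^{-1}\circ\psi$ passes within $\delta$ of each point of a finite $\delta$-net of $X$.

Define $H$ and the $f_i$ from $\psi$ as in (a). Lemma 3 with $d=1$ gives the menu $\iota^{-1}(\psi([0,1]))$, which is within Hausdorff distance $2\delta$ of $X$. ∎

### Proof of Theorem 3

Take a 3-SAT formula in the variables $v_1,\dots,v_J$, and add the clause $v_1\vee\neg v_1$. Let

$$\tau(y)=3\min\{y,\ 1-y,\ 1/3\},\qquad y_1=\theta,\qquad y_{j+1}=\tau(y_j).$$

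Give the literal $v_j$ the value $y_j$, and its negation the value $1-y_j$. Let $V(\theta)$ be the minimum, over the clauses, of the largest value of a literal in the clause. Put

$$f(\theta)=4-6\min\{\max\{V(\theta),1/2\},\ 2/3\}.$$

This function belongs to a circuit of polynomial size with one input. It equals 1 when $V\le1/2$, and 0 when $V\ge2/3$. The added clause ensures that $f(1/2)=1$.

If $V(\theta)>1/2$, then setting $v_j$ true exactly when $y_j>1/2$ satisfies the formula. So $f$ is identically 1 when the formula is unsatisfiable.

Suppose instead that there is a satisfying assignment. The map $\tau$ sends both $[0,1/3]$ and $[2/3,1]$ onto $[0,1]$. Choosing $y_J,y_{J-1},\dots,y_1$ in turn, we find a $\theta$ with $y_j\ge2/3$ for the true variables and $y_j\le1/3$ for the false ones. Then $f(\theta)=0$.

Apply Lemma 3 with $r=L=1$ and $H=C^{\lceil1/\varepsilon\rceil}$, taking $C$ to be an integer. The construction takes polynomial time. We have $n\le CH\le H^{1+\varepsilon}$, and hence $n^{1-\varepsilon}<1+H$.

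If the formula is unsatisfiable, the designated agent obtains $1/(1+H)$ in every CCE. If it is satisfiable, she obtains $1/(1+H)$ in one CCE and 1 in another. In every CCE she is a worst-off agent. All three claims follow. ∎

### Proof of Theorem 4

The upper bound follows from (3), since no report gives agent $i$ more than $|R_i|$.

*The market.* Incomes are again equal to 1. Let $D$ be the least even integer with $(3/2)^D\ge n^3$, so that $D=O(\log n)$. Take $n$ large enough that $\rho=n-3D-8\ge3$. Choose an integer $a\equiv3\pmod 4$ such that

$$Q=1-3^{D+1}/a\in[1/n,\ 2/n].$$

This is possible because the admissible real values of $a$ form an interval of length at least $3^{D+1}/n\ge4$.

Build the blocks of Table 3, all with $\ell=1$, with capacities as in Step 2 of the proof of Lemma 3. There are $n$ agents and polynomially many objects.

*Table 3: The MAP for Theorem 4.*

| Block | Objects | Agents | Outside objects they accept |
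|---|---|---|---|
| $0$ | $a$ | 3 | none |
| $1$ | $2^{D-1}n^3$ | 3 | $(a+1)/4$ objects of block 0 |
| $j=2,\dots,D$ | $2^{D-j}n^3$ | 3 | all of block $j-1$ |
| $D+1$ | $n^2$ | 4 | all of block $D$ |
| $D+2$ | $n^2$ | $\rho$ rivals and agent $i^*$ | rivals: all but one object of block $D+1$; $\ i^*$: one object $k^*$ of block 0 |

I exhibit one equilibrium when $i^*$ is truthful and one when she hides $k^*$. Let $P_0$ be the cost of $(a+1)/4$ objects of block 0. For $j\ge1$, let $P_j$ be the sum of the prices in block $j$. Condition (C2) holds in block $j\ge1$ if $P_j$ is the sum of its agents' remainders. I define $P_j$ in this way, so that

$$P_j=3(1-P_{j-1})\quad(1\le j\le D),\qquad P_{D+1}=4(1-P_D).$$

*Truthful report.* Each object of block 0 costs $3/a$. Then

$$P_j=\frac34+(-3)^j\,\frac{3}{4a}\quad(0\le j\le D),\qquad P_{D+1}=Q.$$

Each rival has a remainder of at least $1-2/n$, so $P_{D+2}\ge\rho-2\ge1$. Agent $i^*$ obtains at most $1+n^2/(\rho-2)$.

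*Hiding $k^*$.* Capacities are unchanged, so two copies of $k^*$ are now left for the three agents of block 0. Price every object of that block at $3/(a+1)$. Give each of its agents $2/3$ of $k^*$ and $1/3$ of each other object, which costs exactly 1. Then

$$P_j=3/4\quad(0\le j\le D),\qquad P_{D+1}=1.$$

Each rival has remainder $1/n^2$, so $P_{D+2}=1+\rho/n^2$. Agent $i^*$ obtains $n^2/(1+\rho/n^2)\ge n^2-n$.

*Both candidates are equilibria.* Since $a>3^{D+1}$, in both cases we have $1/2<P_j<1$ for $j\le D$. We also have $1/n\le P_{D+1}\le1\le P_{D+2}$. So all remainders are non-negative. For (C1), it remains to check that unit prices weakly increase from each block to the next.

- The price in block 1 exceeds $1/(2^Dn^3)\ge3^{-D}>3/a$.
- From block 1 to block $D$, the number of objects halves at each step, while $P_j>P_{j-1}/2$.
- The price in block $D$ is below $1/n^3\le P_{D+1}/n^2\le P_{D+2}/n^2$.

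*Uniqueness and gain.* In both equilibria, every column has an entry strictly between 0 and 1. Hence no object is perfect, and Lemma 2 shows that prices are unique. The misreport multiplies the utility of $i^*$ by at least

$$\frac{n^2-n}{1+n^2/(\rho-2)}\ \ge\ (\rho-2)\,\frac{n-1}{n+1}\ \ge\ \rho-4\ =\ n-3D-12.\qquad∎$$
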